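# ACE: Audit-Chain Ensembles for Optimistic Preference Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic model-based reinforcement learning is analyzed with Gaussian process (GP) variances but implemented with the disagreement of a small ensemble. This substitution is hard to justify, because the planner uses the ensemble to choose the ensemble's own training data. Existing guarantees need either as many members as there are features or repeated retraining. We show that neither is necessary. Audit-Chain Ensembles (ACE) split the members into logarithmically many groups that check one another, and resample a single prediction when a check fails. Against every adaptive planner on a finite input set $\mathcal X$, an ensemble with $\log|\mathcal X|$ times polylogarithmically many members then reports the GP variance to any fixed relative accuracy at every query. Its size is independent of the feature dimension and the information gain, and its number of repairs is optimal up to logarithmic factors. With unknown kernel dynamics and rewards learned from segment preferences, ACE attains the standard regret rate of exact GP optimism over all policies. For a finite policy class $\Pi$ no repairs are needed, and $O(\log^3 N\,\log(N|\Pi|/\delta))$ conventionally trained members suffice for $N$ episodes.

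## 1 Introduction

A planner evaluates uncertainty at thousands of imagined states for each action it executes. Ensembles make this affordable, since their members are trained incrementally and a query costs only forward passes. UBP2 [1] follows this design in preference-based reinforcement learning. Its regret analysis concerns exact GPs, and its authors identify two gaps. Finite ensembles are not known to be calibrated, and the error of learning from preferences does not enter the bound explicitly.

The first gap is the deeper one. On a fixed data set, suitably randomized members are independent posterior samples, and a few of them estimate the posterior variance well. A planner destroys this independence. Merely choosing the more disputed of two inputs at each step can make all members agree about an input that remains almost unknown (Proposition 5.3). The known remedies use at least as many members as features, or repeatedly redraw all the randomness and retrain. Neither suits a kernel model with infinitely many features.

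We propose to let the ensemble audit itself. The first group of members answers the planner, the second intervenes when it contradicts the first, the third checks the second, and so on. A group influences the data only when it intervenes. We prove that it is therefore caught in error at most a quarter as often as it intervenes. Each intervention exposes an error by that group or its predecessor, so interventions become geometrically rarer along the chain. The last group never intervenes, which keeps it accurate and certifies every answer.

Our main contributions are:

- We prove two-sided calibration against arbitrary adaptive planners, with an ensemble size governed by the number of bits in one input (Theorem 5.1). After thinning, each member needs only $\tilde O(\Gamma)$ single-example updates in total, where $\Gamma$ is the information gain (Corollary 5.2).
- We show that the trade-off between ensemble size and number of repairs is tight up to logarithmic factors (Proposition 5.3).
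- We prove $\tilde O(\Gamma\sqrt N)$ regret over all policies from preferences on segments of length $L$, using $\tilde O(L(d_s+d_a))$ members for state and action dimensions $d_s,d_a$. Calibration is proved rather than assumed (Theorem 5.6).
- For a finite policy class, we obtain the same rate up to one logarithm with no change to how the members are trained (Theorem 5.7).

## 2 Related Work

### 2.1 Optimistic and Preference-Based Reinforcement Learning

Regret bounds for kernel dynamics with exact confidence sets appear in [2, 3, 4], and kernel models with trajectory preferences are studied in [5]. UBP2 obtains order $\Gamma^{3/2}\sqrt N$, plus a value-estimation error, assuming calibrated GP models. The order $\Gamma\sqrt N$ is due to Kakade et al. [3] for known costs. Our contribution is to reach it with a small ensemble that is never retrained. Our simulation lemma uses a change of measure as in [3], and our capped bonus descends from R-max [6].

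### 2.2 Ensembles Under Adaptive Data Collection

We use the standard ensemble model of [7, 8]. In $d$-dimensional linear bandits, $O(d\log N)$ members suffice for ensemble sampling [9, 11] and for tracking the posterior covariance [10]. Hwang and Oh [12] address the logarithmic factor. The bound of Lee and Oh [13] is linear in the number of arms. Ash et al. [14] obtain logarithmic size either for independent arms or by redrawing all perturbations $\tilde O(d)$ times.

On the unit ball, ensemble sampling needs more than $d/2$ members [11]. This is consistent with our results, since naming a point of the ball takes order $d$ bits. In control problems, the input dimension is typically far smaller than the feature dimension.

Several of our tools come from elsewhere. Controlling adaptivity by counting transcripts is standard in adaptive data analysis [15, 16] and robust streaming [17]. The generic streaming constructions pay linearly [17], or by a square root [18], in the number of times the answer changes. Our count of repairs is inspired by Moser's entropy compression [19], and our lower bound by the attack on linear sketches in [17]. Thinning is online row sampling [20], whose adaptive form is studied in [21]. The new ingredient is the audit chain, together with the fact that one error cannot be exposed repeatedly.

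## 3 Preliminaries

An episode has $T$ steps and starts from a known distribution. States in $\mathbb R^{d_s}$ evolve under actions in $\mathbb R^{d_a}$ as
$$s_{t+1}=f^*(s_t,a_t)+\sigma_0\omega_t,\qquad \omega_t\sim\mathcal N(0,I).$$
The dynamics coordinates $f_i^*=\langle\theta_i,\phi_d\rangle$ and the reward $r=\langle\theta_r,\phi_r\rangle$ are unknown. The feature maps $\phi_d,\phi_r$ are known and may be infinite-dimensional. Policies may be randomized and history-dependent. With $J(\pi)=\mathbb E_\pi\sum_{t\le T}r(s_t,a_t)$, the regret against a class $\Pi$ is
$$R_N=\sum_{n=1}^N\Big(\sup_{\pi\in\Pi}J(\pi)-J(\pi_n)\Big).$$

### 3.1 Preference-Based Reward Learning

Let $L$ divide $T$. Each of the $T/L$ consecutive segments $\tau$ of an episode is compared with a fixed reference segment $\tau_0$ of length $L$. Following the Bradley–Terry model, $\tau$ wins with probability $1/(1+e^{-\langle\theta_r,\psi(\tau)\rangle})$, where
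$$\psi(\tau)=\sum_{(s,a)\in\tau}\phi_r(s,a)-\sum_{(s,a)\in\tau_0}\phi_r(s,a).$$
Put $\kappa=2+e^L+e^{-L}$. The estimate $\hat r=\langle\hat\theta_r,\phi_r\rangle$ minimizes the negative log-likelihood plus $\|\theta\|^2/(2\kappa)$ over the convex set
$$\Theta=\{\theta:\|\theta\|\le B,\ 0\le\langle\theta,\phi_r\rangle\le1\}.$$
The dynamics estimate $\hat f$ is the GP posterior mean. We write $\hat{\mathbb E}_\pi$ for expectation under $\hat f$ with the same process noise, and $\hat J(\pi)=\hat{\mathbb E}_\pi\sum_t\hat r(s_t,a_t)$.

### 3.2 Modeling Ensembles

We treat reward and dynamics uncertainty together, in the direct sum of the two feature spaces. At step $t$, an episode produces the *input* $\psi(\tau)$ if a segment $\tau$ ends there, followed by the input $\phi_d(s_t,a_t)/\sigma_0$. An episode thus has at most $2T$ inputs. After inputs $x_1,\dots,x_n$, the GP variance is
$$\sigma^2(x)=x^\top V^{-1}x,\qquad V=I+\sum_{i\le n}x_ix_i^\top .$$

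A *member* is a ridge regression with a random prior function and randomly perturbed targets. Its deviation from the unperturbed fit does not depend on the labels, and equals
$$g(x)=x^\top V^{-1}W,\qquad W=\zeta+\sum_{i\le n}z_ix_i .$$
Here $\zeta$ is standard Gaussian, and each $z_i\sim\mathcal N(0,1)$ is drawn once, when $x_i$ arrives. In infinite dimension, $x\mapsto x^\top\zeta$ denotes a measurable version of a draw from the GP prior.

An ensemble consists of $G$ groups of $E$ independently randomized members. The *disagreement* $\hat\sigma_j^2(x)$ of group $j$ is the average of $g(x)^2$ over its members.

## 4 ACE: Audit-Chain Ensembles

### 4.1 Audited Queries

Later groups are given wider tolerances, so that they object only when an error has escaped the earlier groups or they are wrong themselves.

**Algorithm 1 (audited query at $x\neq0$, tolerance $h$).**

1. If $|\log(\hat\sigma_j^2(x)/\hat\sigma_1^2(x))|\le(j-1)h$ for all $j\le G$, answer $\hat\sigma_1^2(x)$.
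2. Otherwise *repair* $x$ and answer $\sigma^2(x)$. In a repair, each member draws a fresh $\xi\sim\mathcal N(0,1)$ and sets
$$W\leftarrow W+\Big(\xi-\frac{g(x)}{\sigma(x)}\Big)\frac{x}{\sigma(x)} .$$

A query at $0$ is answered by $0$. A repair is a Gibbs step that redraws the single value $g(x)$. It moves each member along $V^{-1}x$, the same direction as training on one more example at $x$, and $\sigma^2(x)$ is a by-product of computing that direction. We count a training example and a repair as one *update* each.

### 4.2 Thinning

The members need not be trained on every observation. Given at most $n$ observations, put $\Lambda=4\log(4n^2/\delta)$. When $x$ is observed, query it and call the answer $b$. Round $\max\{1/n,7\Lambda b\}$ up to a power of two and cap it at $1$, obtaining $p$. With probability $p$, train all members on $x/\sqrt p$. The estimates $\hat f,\hat r$ still use all the data.

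### 4.3 Uncertainty-Guided Optimistic Planning

Our first planner searches over all policies. Fix a finite set $\mathcal X$, and let $[x]$ be a point of $\mathcal X$ within distance $(2NT)^{-1/2}$ of $x$, if one exists. Sums over $x$ below run over the inputs of an imagined episode.

**Algorithm 2 (planning with audited queries).** In each episode:

1. Let $b(x)$ be $42$ times the answer at $[x]$, plus $1/(NT)$. Set $b(x)=\infty$ if $[x]$ does not exist. Each point of $\mathcal X$ is queried once.
2. Execute a policy that maximizes, to within $1/N$,
$$\hat J(\pi)+6T\,\hat{\mathbb E}_\pi\min\Big\{1,\lambda\sum_x b(x)\Big\}.$$
3. Pass the rounded observed inputs to the thinned ensemble, and update $\hat f,\hat r$.

Our second planner makes no repairs, does no thinning, and never computes a GP variance. Its groups bid for control, with a small handicap on later groups.

**Algorithm 3 (planning over a finite class $\Pi$).** Repeat the following *block*:

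1. For each group $j$ and policy $\pi\in\Pi$, let
$$w_j(\pi)=u_0+\hat{\mathbb E}_\pi\min\Big\{1,\lambda\sum_x\hat\sigma_j^2(x)\Big\}.$$
2. Choose $(\pi,j)$ maximizing $\hat J(\pi)+A_jw_j(\pi)$, where $A_j=5T(1+1/G)^{G-j}$. Break ties by a fixed order on pairs. We say that group $j$ *wins*.
3. Execute $\pi$ for $\lceil\lambda/w_j(\pi)\rceil$ episodes. Then train all members on the new inputs, and update $\hat f,\hat r$.

## 5 Theoretical Results

Throughout, $C$ is a sufficiently large universal constant, $n,N\ge2$ and $\delta\in(0,1/2)$.

Our first result makes no assumption about the environment. An *adaptive planner* is any randomized procedure that issues at most $n$ training inputs and $Q$ queries from a finite set $\mathcal X$, in any order. It may see all past answers, the repair times, and the entire current state of group 1.

**Theorem 5.1 (Calibration against every planner).** *Let $\varepsilon\in(0,1]$, let $K\ge1$ be an integer, and take*
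$$G=\lceil\log_3n\rceil+3,\qquad h=\varepsilon/G,\qquad E\ge CKh^{-2}\log(|\mathcal X|Qn/\delta).$$
*For every adaptive planner, with probability at least $1-\delta$, every answer of Algorithm 1 lies in $[e^{-\varepsilon}\sigma^2(x),e^{\varepsilon}\sigma^2(x)]$, and there are at most $n/K$ repairs.*

The analysis in [1] needs uncertainty radii that dominate the model error and have a bounded cumulative sum. On $\mathcal X$, Theorem 5.1 transfers both properties from the GP to the ensemble. The bound on repairs does not grow with the number of imagined queries. The proof is in Appendix A.2.

**Corollary 5.2 (Total training cost).** *Use thinning, with the parameters of Theorem 5.1 for $\varepsilon=K=1$. Let $V$ and $\sigma$ refer to all observations, kept or not. With probability at least $1-3\delta$, every answer lies in $[\sigma^2(x)/7,\,11\sigma^2(x)]$, and each member receives*
$$O\big((1+\log\det V)\log(n/\delta)\big)$$
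*updates over the whole run.*

Against arbitrary planners, repairs cannot be omitted.

**Proposition 5.3 (Repairs are necessary).** *Consider any scheme that, at each query, either makes a repair there or reports the disagreement of one fixed group of $E$ members. There are a set of $O(n)$ inputs and a planner, with at most $n$ training inputs and $O(n)$ queries, with the following property. If all answers are within a factor $e$ of $\sigma^2$ with probability at least $3/4$, then the expected number of repairs is at least $\frac12\lfloor n/(300E)\rfloor$.*

These two statements are proved in Appendices A.3 and A.4. We now turn to regret.

**Assumption 5.4 (RKHS regularity).** The feature maps are continuous with norm at most $1$, each $\|\theta_i\|\le B$, and $\theta_r\in\Theta$. A number $\Gamma\ge1$ is known such that, under any algorithm, $\frac12\log\det V\le\Gamma$ after $2N$ episodes with probability at least $1-\delta$.

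**Assumption 5.5 (Input cover).** Under any policy, with probability at least $1-\delta/N$, all inputs of an episode lie within $(2NT)^{-1/2}$ of $\mathcal X$.

Suppose that actions and initial states are bounded. Since $|f_i^*|\le B$, all states stay in a box of logarithmic radius with high probability, and $\Gamma$ can be taken from the maximum information gains on that box. For Hölder feature maps, which include those of the RBF and Matérn kernels, a grid gives $\log|\mathcal X|=\tilde O(L(d_s+d_a))$.

Define the confidence parameters
$$\beta_0=\sqrt{2\Gamma+2\log((d_s+1)/\delta)},\qquad\beta=(\sqrt{d_s}+\kappa)(B+\beta_0).$$
The term $\kappa$ is the explicit cost of learning from preferences.

**Theorem 5.6 (Regret over all policies).** *Let Assumptions 5.4 and 5.5 hold. Run Algorithm 2 with $\lambda=\beta\sqrt{N/\Gamma}$ and the ensemble of Corollary 5.2 for $n=2NT$ and $Q=N|\mathcal X|$. This requires*
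$$O\big(\log^3(NT)\,\log(|\mathcal X|NT/\delta)\big)$$
*members. With probability at least $1-7\delta$, each member receives $O(\Gamma\log(NT/\delta))$ updates, and the regret against all policies satisfies*
$$R_N\le C\,T\beta\sqrt{N\Gamma}.$$

For Matérn kernels, $\Gamma$ grows polynomially in $N$, while this ensemble grows only polylogarithmically. The proof is in Appendix A.5.

**Theorem 5.7 (Regret without repairs).** *Let Assumption 5.4 hold and let $\Pi$ be finite. Run Algorithm 3 with*
$$G=\lceil\log_3N\rceil+2,\qquad E\ge CG^2\log(N|\Pi|/\delta),\qquad\lambda=30G\beta\sqrt{N/\Gamma},\qquad u_0=\lambda\Gamma/N .$$
*With probability at least $1-5\delta$, the regret against $\Pi$ satisfies*
$$R_N\le C\,T\beta\sqrt{N\Gamma}\,\log N.$$

For example, gridded action sequences have $\log|\Pi|=\tilde O(Td_a)$, and gridded linear controllers have $\log|\Pi|=\tilde O(d_sd_a)$. In this theorem, the data collected during a block do the work of a repair. The proof is in Appendix A.6.

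## 6 Conclusion

Under adaptive planning, ensemble disagreement is not automatically a valid Monte Carlo estimate of posterior variance. A short chain of audits makes it valid. The resulting ensemble size depends on the description length of one input or one policy, and not on the number of features in the model.

## 7 Limitations

The members are kernel regressors, so the results do not cover feature learning or a bootstrapped value ensemble. The constants are too large to justify five-member ensembles, and we report no experiments. We count updates rather than running time, and we assume that the planning objectives can be optimized.

Every segment is labelled, $\kappa$ is exponential in $L$, and we do not claim that the regret rate is minimax. We have not determined whether small ensembles suffice for unrestricted policies with no repairs at all.

## Appendix A: Proofs

### A.1 Standard Facts

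**(F1)** If $Z\sim\chi^2_E/E$, then $\mathbb Ee^{t|Z-1|}\le2e^{2t^2/E}$ for $0\le t\le E/4$. Hence $\Pr(|Z-1|\ge\alpha)\le2e^{-E\alpha^2/8}$ for $\alpha\le1$. By Jensen's inequality, the same tail bound holds for any fixed weighted average of such variables $|Z-1|$, however dependent they are.

**(F2)** If $Z\in[0,1]$ has mean $\mu$, convexity gives $\mathbb Ee^{Z-2\mu}\le1$ and $\mathbb Ee^{\mu/2-Z}\le1$. For an adapted sequence with conditional means $\mu_i$, each of the two inequalities
$$\tfrac12\sum\mu_i-\ell\le\sum Z_i\le2\sum\mu_i+\ell$$
therefore fails with probability at most $e^{-\ell}$.

**(F3)** Adding a batch of inputs multiplies $\det V$ by at least $1+\sum_x\sigma^2(x)$, with $\sigma$ taken before the batch. So $\sum_{\text{batches}}\min\{1,\sum_x\sigma^2(x)\}\le2\log\det V$.

**(F4)** [22] Let $x_i$ be predictable vectors in a separable Hilbert space, and let $\epsilon_i$ be conditionally $1$-sub-Gaussian. With probability at least $1-\delta$, at all times,
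$$\Big\|\sum_i\epsilon_ix_i\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).$$

**(F5)** If $F$ is a $1$-Lipschitz function of a Gaussian vector with covariance at most $vI$, then $\Pr(F\ge\mathbb EF+t)\le e^{-t^2/(2v)}$.

### A.2 Analysis of Audited Queries

We work in the span of $\mathcal X$. A *schedule* is a sequence of training updates and repairs, together with their inputs. Each member has a tape of independent standard Gaussians, and its $i$-th update uses the $i$-th entry.

**Lemma A.1 (Repairs expose independent errors).** *Under a deterministic schedule, $W\sim\mathcal N(0,V)$ at all times. The values $g(x)/\sigma(x)$ seen just before the successive repairs are independent standard Gaussians.*

*Proof.* We induct on the updates, also maintaining that $W$ is independent of the values seen so far. A training update adds $zx$ to $W$ and $xx^\top$ to $V$, which preserves these claims.

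At a repair, $\bar g=g(x)/\sigma(x)$ is standard Gaussian, and $\operatorname{Cov}(W,\bar g)=x/\sigma(x)$. So $W-\bar g\,x/\sigma(x)$ is independent of $\bar g$ and has covariance $V-xx^\top/\sigma^2(x)$. Both are functions of $W$, hence jointly independent of the earlier values. Adding $\xi x/\sigma(x)$ restores covariance $V$. ∎

*Proof of Theorem 5.1.* Call group $j$ *wrong* at a query $x\ne0$ if $|\log(\hat\sigma_j^2(x)/\sigma^2(x))|>h/2$. This implies $|\hat\sigma_j^2(x)/\sigma^2(x)-1|\ge h/3$. Put $q=2e^{-Eh^2/72}$. By Lemma A.1 and (F1), under a deterministic schedule a group is wrong at $m$ specified repairs with probability at most $q^m$. Our choice of $E$ ensures
$$q\max\{(Q+1)^5,\ (3|\mathcal X|+1)^{4K}\}\le\delta/(4G).$$

The *level* of a repair is the smallest $j$ whose test fails, so it is at least $2$. Let $c_j$ count the repairs of level $j$, and put $c=\sum_jc_j$. Let $m_j$ count the repairs at which group $j$ is wrong.

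At a repair of level $j$, test $j-1$ passes and test $j$ fails. Thus $|\log(\hat\sigma_j^2/\hat\sigma_{j-1}^2)|>h$, and one of these two groups is wrong. Hence
$$c_j\le m_j+m_{j-1}.\tag{1}$$

*Step 1: groups $j\ge2$.* Condition on all randomness except that of group $j$. For $S\subseteq\{1,\dots,Q\}$, define *run $S$* by omitting the test of group $j$ and forcing a repair at the queries numbered in $S$. No answer or decision in this run uses group $j$, so its schedule is deterministic. The real run coincides with run $S$ when $S$ is its set of level-$j$ repairs.

Suppose $m_j>c_j/4$, and put $m=\lfloor c_j/4\rfloor+1$. Then some run $S$ with $|S|<4m$ has $m$ repairs at which group $j$ is wrong. A union bound over $m$, $S$ and those repairs gives
$$\Pr(m_j>c_j/4)\le\sum_{m\ge1}(Q+1)^{4m}Q^mq^m\le\frac{\delta}{2G}.$$

*Step 2: group 1.* Suppose $m_1>(n+c)/(4K)$, and put $m=\lfloor(n+c)/(4K)\rfloor+1$. Then some schedule of length below $4Km$ has $m$ marked repairs at which group 1 is wrong. Each position of a marked schedule holds a training input, a marked repair, an unmarked repair or nothing. So there are at most $(3|\mathcal X|+1)^{4Km}$ of them, and this event also has probability at most $\delta/(2G)$.

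*Step 3: the chain.* Outside these events, (1) gives $c_2\le\frac43m_1$, and $c_j\le c_{j-1}/3$ for $j\ge3$. Therefore
$$c\le\tfrac32c_2\le2m_1\le\frac{n+c}{2K},$$
which yields $c\le n/K$. It follows that $c_G\le3^{-(G-2)}n<1$.

The real run is therefore run $\emptyset$ for group $G$. In run $\emptyset$, by Lemma A.1, group $G$ is wrong at some query with probability at most $Qq\le\delta/2$. If it is never wrong, each answer given without a repair has logarithmic error at most $(G-1)h+h/2\le\varepsilon$. Answers given at repairs are exact. ∎

### A.3 Analysis of Thinning

*Proof of Corollary 5.2.* The rescaled inputs lie in a set of size at most $|\mathcal X|(1+\log_2n)$, and thinning adds at most $n$ queries. Treat the thinning rule as part of the planner. Theorem 5.1 then shows that, with probability at least $1-\delta$, all answers are within a factor $e$ of $x^\top\tilde V^{-1}x$, where
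$$\tilde V_i=I+\sum_{l\le i}\nu_lx_lx_l^\top .$$
Here $\nu_l=1/p_l$ if $x_l$ is kept, and $\nu_l=0$ otherwise. Step 2 of that proof holds unchanged with $n$ replaced by the realized number of training inputs. So the repairs do not outnumber the kept inputs.

We next show that $\tilde V_i$ approximates $V_i$. Call step $i$ *safe* if $p_i\ge\min\{1,\Lambda x_i^\top V_{i-1}^{-1}x_i\}$. This is decided before its coin is tossed. On safe steps take $\eta_i=\nu_i-2$ throughout, or $\eta_i=\frac12-\nu_i$ throughout. On other steps take $\eta_i=0$. Define
$$S_i=\sum_{l\le i}\eta_lx_lx_l^\top,\qquad\Phi_i=\operatorname{tr}\big(\exp(\Lambda V_i^{-1/2}S_iV_i^{-1/2})-I\big).$$
We pass from $\Phi_{i-1}$ to $\Phi_i$ in two moves.

First replace $V_{i-1}$ by $V_i$, keeping $S_{i-1}$. Let $\mu_k$ and $\mu'_k$ be the eigenvalues of the exponent before and after, in decreasing order. The form $V_i$ dominates $V_{i-1}$ and agrees with it on a hyperplane. The Courant–Fischer theorem therefore gives $(\mu_k')_+\le(\mu_k)_+$ and $\mu'_{k+1}\le\mu_k$. Since $e^t=(e^t-1)_++\min\{1,e^t\}$, the trace increases by at most $1$.

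Then add $\Delta=\Lambda\eta_iyy^\top$ to the exponent, where $y=V_i^{-1/2}x_i$. If the step is unsafe or $p_i=1$, then $\Delta\preceq0$. Otherwise $\Lambda\|y\|^2\nu_i$ lies in $[0,1]$ and has mean $\Lambda\|y\|^2$, so (F2) applies. In all cases $\mathbb Ee^\Delta\preceq I$ conditionally. By the Golden–Thompson inequality $\operatorname{tr}e^{X+\Delta}\le\operatorname{tr}(e^Xe^\Delta)$, this move does not increase the expected trace.

Thus $\mathbb E\Phi_i\le i$. Since $S_i$ has rank at most $i$, the quantity $\Phi_i+i$ is nonnegative, and it exceeds $e^{\Lambda/4}$ unless $S_i\preceq V_i/4$. Apply Markov's inequality to every $i$ and both choices of $\eta$. With probability at least $1-4n^2e^{-\Lambda/4}=1-\delta$, we always have $S_i\preceq V_i/4$.

As long as all steps have been safe, these two inequalities imply
$$\tfrac14V_i\preceq\tilde V_i\preceq\tfrac94V_i .$$
The answers then lie in $[\sigma^2/7,11\sigma^2]$, which makes the next step safe. By induction, all steps are safe.

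Finally, $p_i\le2/n+154\Lambda\min\{1,\sigma^2(x_i)\}$. By (F3) and (F2), with probability at least $1-\delta$ the number of kept inputs is $O(\Lambda(1+\log\det V))$. ∎

### A.4 Analysis of Unrepaired Ensembles

*Proof of Proposition 5.3.* Let $m=300E$ and $\epsilon=m^{-1/2}$, and take orthonormal vectors $e_0,\dots,e_m$. At step $i$, the planner queries $e_0$ and $\epsilon e_0\pm e_i$. It trains on whichever of the last two has the larger answer. Call the chosen sign $\varsigma_i$.

Suppose there are no repairs. Collect the members' values of $e_i^\top\zeta$ and $z_i$ into vectors $\zeta_i,z_i\in\mathbb R^E$. Eliminating coordinates $1,\dots,i$ from $V^{-1}W$ shows that, after step $i$,
$$\sigma^2(e_0)=\frac1{1+i\epsilon^2/2}\ge\frac23,$$
and the vector of member deviations at $e_0$ is $\sigma^2(e_0)Z_i$, where
$$Z_i=\zeta_0+\frac\epsilon2\sum_{l\le i}(z_l-\varsigma_l\zeta_l).$$
Before step $i$, the deviations at $e_i$ are $\zeta_i$. So the planner chooses $\varsigma_i=\operatorname{sign}\langle\zeta_i,Z_{i-1}\rangle$, and
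$$\mathbb E\|Z_i\|^2=\mathbb E\|Z_{i-1}\|^2-\epsilon\sqrt{2/\pi}\,\mathbb E\|Z_{i-1}\|+\epsilon^2E/2 .$$
Summing from $\mathbb E\|Z_0\|^2=E$ gives $\frac1m\sum_{i<m}\mathbb E\|Z_i\|\le2E/\sqrt m$. By Markov's inequality, with probability at least $3/4$ some query at $e_0$ has disagreement at most $64E/m<2/(3e)$. That answer is too small by more than a factor $e$.

Now use $M=\lfloor n/m\rfloor$ mutually orthogonal copies of this construction, each with its own training noise. Updates in one copy do not affect another. In expectation, at least $3M/4$ copies would produce an inaccurate answer if left unrepaired. When the scheme is accurate, each of them contains a repair. The expected number of repairs is therefore at least $3M/4-M/4=M/2$. ∎

### A.5 Analysis of Planning Over All Policies

The first lemma follows the usual argument for generalized linear models [23].

**Lemma A.2 (Calibrated means).** *With probability at least $1-2\delta$, throughout the first $2N$ episodes and for all $s,a,\tau$,*
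$$\|\hat f(s,a)-f^*(s,a)\|\le\sigma_0\beta\,\sigma\big(\phi_d(s,a)/\sigma_0\big),\qquad|\langle\hat\theta_r-\theta_r,\psi(\tau)\rangle|\le\beta\,\sigma(\psi(\tau)).$$
*This event includes the bound $\frac12\log\det V\le\Gamma$.*

*Proof.* Apply (F4) to the $d_s$ coordinates of the process noise and to the label noise. Together with Assumption 5.4, this bounds each noise sum by $\beta_0$ in $V^{-1}$-norm. The ridge regression formula then gives $\|\hat\theta_i-\theta_i\|_V\le\beta_0+B$.

Let $\mathcal L$ be the penalized preference loss, and put $v=\hat\theta_r-\theta_r$. On $\Theta$ all logits lie in $[-L,L]$, where the logistic function has slope at least $1/\kappa$. Optimality over $\Theta$ gives $\langle\nabla\mathcal L(\hat\theta_r),v\rangle\le0$. Hence
$$\kappa^{-1}\|v\|_V^2\le\langle\nabla\mathcal L(\hat\theta_r)-\nabla\mathcal L(\theta_r),v\rangle\le\|\nabla\mathcal L(\theta_r)\|_{V^{-1}}\|v\|_V\le(\beta_0+B/\kappa)\|v\|_V .$$
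Both claims now follow from the Cauchy–Schwarz inequality. ∎

Fix the data available at planning time. The *prefix* of an episode consists of its inputs up to and including the first one at which the running sum of $\lambda\sigma^2(x)$ reaches $1$. If the sum never reaches $1$, the prefix is the whole episode. For a parameter $\alpha\in(0,1]$, define
$$Y=\lambda\sum_{x\in\text{prefix}}\sigma^2(x),\qquad U=\min\{1,Y\},\qquad u(\pi)=\mathbb E_\pi U,\qquad\bar u(\pi)=u(\pi)+\frac{\beta^2}{\alpha^2\lambda}.$$

**Lemma A.3 (Simulation).** *On the event of Lemma A.2, the following hold for every policy.*

1. *The laws of the prefix under $f^*$ and $\hat f$ are within $\alpha\bar u/4$ in total variation.*
2. *The laws of the whole episode are within $u+\alpha\bar u/4$.*
3. *There is a number $o$, independent of the policy, with $|\hat J-o-J|\le4T\bar u$.*

*Proof.* Stop the trajectory at the state–action pair that completes the prefix. The inputs of all earlier transitions satisfy $\lambda\sum\sigma^2(x)\le U$. By the chain rule and the Gaussian KL formula, the divergence from the true stopped law to the model's is at most $\beta^2u/(2\lambda)$. Pinsker's inequality bounds the total variation by
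$$\Delta=\tfrac12\beta\sqrt{u/\lambda}\le\alpha\bar u/4 .$$
This proves the first claim. The second follows because the prefix is the whole episode unless $Y\ge1$, and $\Pr(Y\ge1)\le u$.

Since $\hat r\in[0,1]$, we obtain $|\hat J-\mathbb E_\pi\sum_t\hat r|\le T(u+\Delta)$. Put $o=(T/L)\sum_{\tau_0}(\hat r-r)$. Along any episode,
$$\sum_t(\hat r-r)(s_t,a_t)-o=\sum_\tau\langle\hat\theta_r-\theta_r,\psi(\tau)\rangle .$$
This is always at most $2T$ in absolute value. When $Y<1$, it is at most $\beta\sqrt{TU/\lambda}$ by Cauchy–Schwarz. Its expected absolute value is thus at most $2T(u+\Delta)$. The total error is at most $3T(u+\Delta)\le4T\bar u$. ∎

*Proof of Theorem 5.6.* Work on the events of Lemma A.2 and Corollary 5.2, and on the event that all observed inputs can be rounded. Together they have probability at least $1-6\delta$.

Let $V'$ be the design matrix of the rounded inputs. The squared rounding errors sum to at most $1$. Using $(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top$, we get
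$$V/3\preceq V'\preceq3V,\qquad\log\det V'\le2\log\det V+2 .$$
Corollary 5.2 now gives the number of updates. It also gives $b(x)\ge\sigma^2(x)$ for all $x$, because
$$\sigma^2(x)\le6\,[x]^\top V'^{-1}[x]+\frac1{NT}.$$
In the same way, $b(x)=O(\sigma^2(x)+1/(NT))$ whenever $[x]$ exists.

Apply Lemma A.3 with $\alpha=1$. The capped bonus is at least $U$, and $\hat{\mathbb E}_\pi U\ge u-\bar u/4$. So every policy has score at least
$$o+J(\pi)-4T\bar u+6T(u-\bar u/4)\ge o+J(\pi)-6T\beta^2/\lambda .$$

On episodes whose inputs can all be rounded, the capped bonus is $O(U+\lambda/N)$. By Assumption 5.5 and the second and third claims of Lemma A.3, every policy has score at most $o+J(\pi)+O(T)(\bar u+\lambda/N)$. Here we used $\lambda\ge1$. The regret in episode $n$ is therefore
$$O(T)\big(u(\pi_n)+\beta^2/\lambda+\lambda/N\big).$$

By (F3), the realized values satisfy $\sum_nU_n\le4\lambda\Gamma$. By (F2), with probability at least $1-\delta$, we have $\sum_nu(\pi_n)\le2\sum_nU_n+2\log(1/\delta)$. Hence
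$$R_N=O(T)\big(\lambda\Gamma+N\beta^2/\lambda+\log(1/\delta)\big).$$
If $\beta^2>N$, the theorem is trivial. Otherwise $\log(1/\delta)\le\beta^2\le\beta\sqrt N$, and substituting $\lambda$ finishes the proof. ∎

### A.6 Analysis of Planning Without Repairs

Set $\alpha=1/(30G)$. Then $u_0=\beta^2/(\alpha^2\lambda)$, so $\bar u=u+u_0$. Within a block, $\sigma$ and $\hat\sigma_j$ denote their values at the start of that block. For an episode, define
$$Y_j=\lambda\sum_{x\in\text{prefix}}\hat\sigma_j^2(x),\qquad D_j=\min\Big\{1,\frac{|Y_j-Y|}{\max\{1,Y\}}\Big\},\qquad d_j(\pi)=\mathbb E_\pi D_j .$$

The capped bonus of group $j$ differs from $U$ by at most $D_j$. When $Y<1$, this holds because the prefix is the whole episode. When $Y\ge1$, it holds because $U=1$ and the bonus lies between $\min\{1,Y_j/Y\}$ and $1$. Both $U$ and $D_j$ are $[0,1]$-valued functions of the prefix, so Lemma A.3 gives
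$$|w_j(\pi)-\bar u(\pi)|\le d_j(\pi)+\alpha\bar u(\pi).\tag{2}$$

Call group $j$ *wrong* on a block if, summing over the block's episodes,
$$\sum U\le13\lambda\qquad\text{and}\qquad\sum D_j\ge\alpha\lambda .$$
The next lemma takes the place of Lemma A.1.

**Lemma A.4 (Blocks expose nearly independent errors).** *Fix deterministic episodes, their division into blocks, and $m$ of the blocks. If $E\ge C/\alpha^2$, a group is wrong on all $m$ blocks with probability at most $\exp(-\alpha^2Em/30000)$.*

*Proof.* We may assume that $\sum U\le13\lambda$ in each chosen block. Give each prefix input $x_i$ in a chosen block the weight $\nu_i=1/\max\{1,Y\}$ of its episode. Give all other inputs weight zero. Let $V_k$ be the design matrix at the start of block $k$, and put $M_k=\sum_{i\in k}\nu_ix_ix_i^\top$. Then $V_{k+1}\succeq V_k+M_k$, and $\operatorname{tr}(V_k^{-1}M_k)\le13$. Consequently
$$V_k^{-1}-V_{k+1}^{-1}\succeq\tfrac1{14}V_k^{-1}M_kV_k^{-1}.\tag{3}$$

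*Step 1: a covariance bound.* Let $g_k$ be one member at the start of block $k$. We claim that the Gaussian vector with entries $\sqrt{\nu_i}\,g_k(x_i)$, over all $k$ and $i\in k$, has covariance at most $56I$.

Take a unit coefficient vector $(t_i)$, and put
$$v_k=\sum_{i\in k}t_i\sqrt{\nu_i}\,x_i,\qquad S_k=\sum_{l\le k}v_l,\qquad y_k=V_k^{-1}S_k .$$
For $l\le k$, we have $\operatorname{Cov}(g_l(x),g_k(x'))=x^\top V_k^{-1}x'$. So the variance of $\sum_kg_k(v_k)$ is
$$\Sigma=\sum_k\big(\|S_k\|^2_{V_k^{-1}}-\|S_{k-1}\|^2_{V_k^{-1}}\big).$$
Summation by parts and (3) give $\Sigma\ge\frac1{14}\sum_ky_k^\top M_ky_k$. Expanding $S_{k-1}=S_k-v_k$ and applying Cauchy–Schwarz gives
$$\Sigma\le2\sum_kv_k^\top y_k\le2\Big(\sum_ky_k^\top M_ky_k\Big)^{1/2}\le2\sqrt{14\Sigma}.$$
Thus $\Sigma\le56$, as claimed.

*Step 2: concentration.* For each episode in a chosen block, put
$$p=\sqrt{U/\lambda},\qquad\hat p=\sqrt{Y_j/(\lambda\max\{1,Y\})},$$
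and let $F^2=\sum(\hat p-p)^2$. Note that $\sum p^2\le13m$.

Stack the $E$ independent vectors from Step 1 and divide by $\sqrt E$. Each $\hat p$ is the Euclidean norm of its own set of coordinates of this vector. So $F$ is a $1$-Lipschitz function of a Gaussian vector with covariance at most $(56/E)I$.

When $Y>0$, the ratio $Y_j/Y$ is a weighted average of $\chi_E^2/E$ variables. Using $|\sqrt z-1|\le|z-1|$, we get
$$\mathbb EF^2\le\sum p^2\,\mathbb E(Y_j/Y-1)^2\le26m/E .$$
Hence $\mathbb EF\le\alpha\sqrt m/16$.

If the group is wrong on all $m$ blocks, then
$$\alpha m\le\sum|\hat p^2-p^2|\le F\big(F+2\sqrt{13m}\big),$$
which forces $F\ge\alpha\sqrt m/8$. By (F5), this has probability at most $\exp(-\alpha^2Em/(256\cdot112))$. ∎

*Proof of Theorem 5.7.* If $u_0>1$, then $R_N\le TN\le T\lambda\Gamma$ and we are done. Assume $u_0\le1$. Then
$$\alpha\lambda\ge30G\beta^2\ge\ell:=\log(2N(G+1)/\delta).$$
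A block with winning width $w=w_j(\pi)\le2$ has a length $n\le N$ satisfying $\lambda\le nw\le2\lambda$. For the analysis, let the last block run to completion. There are then at most $N$ blocks and $2N$ episodes.

Among the first $k$ blocks, let $c_j(k)$ count those won by group $j$, and let $m_j(k)$ count those on which it is wrong.

*Step 1: good events.* In addition to the event of Lemma A.2, we use three events, each of probability at least $1-\delta$.

(a) *In every block, each $Z\in\{U,D_1,\dots,D_G\}$ satisfies*
$$\tfrac12n\,\mathbb E_\pi Z-\alpha\lambda\le\sum Z\le2n\,\mathbb E_\pi Z+\alpha\lambda .$$
Given the past, the episodes of a block are independent and identically distributed. So this follows from (F2) and $\ell\le\alpha\lambda$.

(b) *For all $j$ and $k$, we have $m_j(k)\le c_j(k)/4$.* Condition on the other groups and on all remaining randomness, drawn in advance for each episode: initial states, process noise, policy randomization, and uniform variables that generate the labels.

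A *script* is a set of triples (block number, policy, length). The scripted run obeys the script in the listed blocks, and elsewhere runs Algorithm 3 with group $j$ excluded. Its data are deterministic. Removing losing bids does not change the winner. So the first $k$ real blocks coincide with those of the scripted run that lists the $c_j(k)$ wins of group $j$.

As in Appendix A.2, take $m=\lfloor c_j(k)/4\rfloor+1$. By Lemma A.4, the failure probability for group $j$ is at most
$$\sum_{m\ge1}(N^2|\Pi|+1)^{4m}N^m\exp(-\alpha^2Em/30000)\le\delta/G .$$

(c) *In the run that excludes group $G$, we have $d_G(\pi)\le\alpha u(\pi)$ at the start of every block, for all $\pi\in\Pi$.* If $u(\pi)=0$, then $d_G(\pi)=0$. Otherwise use $D_G\le U|Y_G/Y-1|$. It shows that $d_G(\pi)/u(\pi)$ is at most a weighted average of the variables $|\hat\sigma_G^2(x)/\sigma^2(x)-1|$, with weights that do not depend on group $G$. Apply (F1) and a union bound over the $N|\Pi|$ pairs of a block and a policy.

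*Step 2: the last group never wins.* Suppose group $G$ has not won before block $k$. Then (c) applies at the start of each of the first $k$ blocks, and (2) gives
$$w_G(\pi)\ge(1-2\alpha)\bar u(\pi)\qquad\text{for all }\pi\in\Pi.\tag{4}$$

Consider any of these blocks, with winner $(\pi,j)$, width $w$ and length $n$. Since $A_jw\ge A_Gw_G(\pi)$ and $A_j\le eA_G$, inequality (4) gives $\bar u(\pi)\le3w$. By (a),
$$\sum U\le6nw+\alpha\lambda\le13\lambda .$$

If $j\ge2$, the winner also outbids $(\pi,j-1)$, so $w\ge(1+1/G)w_{j-1}(\pi)$. Together with (2), this gives
$$15\alpha w=\frac{w}{2G}\le w-w_{j-1}(\pi)\le d_j(\pi)+d_{j-1}(\pi)+6\alpha w .$$
So $d_i(\pi)\ge4\alpha w$ for some $i\in\{j-1,j\}$. By (a), $\sum D_i\ge2\alpha\lambda-\alpha\lambda$, and group $i$ is wrong on this block.

Hence $c_j(k)\le m_j(k)+m_{j-1}(k)$ for $j\ge2$. By (b), $c_j(k)\le c_{j-1}(k)/3$, and so $c_G(k)\le3^{-(G-1)}N<1$. By induction on $k$, group $G$ never wins, and the bounds above hold in every block.

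*Step 3: regret of one block.* Let $\pi^*$ be optimal in $\Pi$. Lemma A.3, inequality (4) and the choice of the winner give
$$J(\pi^*)+o\le\hat J(\pi^*)+A_Gw_G(\pi^*)\le\hat J(\pi)+A_jw\le J(\pi)+o+(12+5e)Tw .$$
The block therefore contributes at most $26Tnw\le52T\lambda$ to the regret.

*Step 4: number of blocks.* By (b), the winning group is wrong on at most a quarter of all blocks. In any other block, $\sum D_j<\alpha\lambda$, so (a) gives $nd_j(\pi)<4\alpha\lambda$. Then (2) gives
$$\lambda\le nw\le(1+\alpha)n\bar u(\pi)+4\alpha\lambda,$$
and so $n\bar u(\pi)\ge0.9\lambda$. At least one of two cases occurs.

- If $nu_0\ge0.4\lambda$, then $n\ge0.4N/\Gamma$. There are at most $5\Gamma$ such blocks.
- If $nu(\pi)\ge\lambda/2$, then $\sum U\ge\lambda/5$ by (a). By (F3), $\det V$ grows by a factor of at least $6/5$. There are at most $11\Gamma$ such blocks.

There are thus at most $22\Gamma$ blocks in total, and
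$$R_N\le52T\lambda\cdot22\Gamma=O\big(TG\beta\sqrt{N\Gamma}\big).\qquad∎$$
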